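\documentclass[10pt,final,conference,leqno]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}[lemma]{Theorem}

\newcommand{\TCI}{\widetilde{CI}}
\newcommand{\TSI}{\widetilde{SI}}
\newcommand{\TUI}{\widetilde{UI}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ocal}{\mathcal{O}}
\DeclareMathOperator{\XOR}{XOR}

\title{Beyond shared, unique and complementary information:\\
  Mutual information and no-signalling boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  For $m\ge2$ target variables and $n\ge2$ source variables with finite state spaces, we determine all linear
  constraints on the pairwise, marginal and total mutual informations between targets and sources.  The chain rule
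  turns these numbers into a bipartite no-signalling box with two outcomes, and we show that every such box occurs in
  the limit.  It follows that, up to scaling and limits, two targets and two sources have exactly 24 pure types of
  information: the 16 products of shared, unique and complementary information, four types given by $\XOR$, and four
  types that can be approached but not attained.  As an application, we find all linear laws that the measures $\TSI$,
  $\TUI$ and $\TCI$ of Bertschinger \emph{et al.} obey for two fixed sources when the target is enlarged along the
  edges of a forest.  If the mutual informations of all subsets are recorded, the no-signalling constraints cease to be
  sufficient at three targets and two sources, and the complete list of types remains open there.
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_m$ be random variables that we would like to know, the \emph{targets}, and let $Y_1,\dots,Y_n$ be
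random variables that we can observe, the \emph{sources}.  All state spaces are finite.  For one target $X$ and two
sources $Y,Z$, a non-negative information decomposition~\cite{WB} consists of non-negative amounts of shared, unique
and complementary information with
\begin{equation}
  \label{eq:dec}
  \begin{split}
    MI(X:Y) &= SI + UI_Y, \\
    MI(X:Z) &= SI + UI_Z, \\
    MI(X:(Y,Z)) &= SI + UI_Y + UI_Z + CI.
  \end{split}
\end{equation}
The underlying picture is that information comes in pieces, each known to certain sets of sources.  If each piece is
also about certain sets of targets, then two targets and two sources give $4\cdot4=16$ kinds of pieces~\cite{PhiID},
and no term in~\eqref{eq:dec} can decrease when the target is enlarged.  This property is called \emph{left
monotonicity}~\cite{BROJ}.  It would also follow from a chain rule with non-negative terms.

This picture is known to fail.  Rauh, Bertschinger, Olbrich and Jost~\cite{RBOJ} studied the decomposition into
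$\TSI$, $\TUI$ and $\TCI$ from~\cite{BROJA}, which is determined by
\begin{equation*}
  \TUI(X:Y\setminus Z)=\min_Q MI_Q(X:Y|Z),
\end{equation*}
where $Q$ runs over the distributions with the given marginals on $(X,Y)$ and on $(X,Z)$.  They found that $\TUI$ is
left monotone while $\TSI$ and $\TCI$ are not.  They asked which terms a multivariate decomposition should have and,
in a footnote, whether there are further types of information.  Later work has ruled out other combinations of
non-negativity with left monotonicity~\cite{Extractable} or with chain rules~\cite{FL,MMWG,Gut}, and has exposed
further defects of the lattice of Williams and Beer~\cite{LCR}.  These results exclude particular proposals.  Our aim
is to find out which types of information actually occur when both targets and sources vary.

To ask this without choosing a measure, we use only mutual information.  For $T\subseteq[m]=\{1,\dots,m\}$ write
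$X_T=(X_i)_{i\in T}$, and similarly $Y_A$ for $A\subseteq[n]$.  Put $\bX=X_{[m]}$ and $\bY=Y_{[n]}$.  The
\emph{profile} of the system is the function
\begin{equation*}
  f(T,A)=MI(X_T:Y_A).
\end{equation*}
Its \emph{pairwise profile} $(p,a,b,c)$ consists of the entries
\begin{align*}
  p_{ij}&=MI(X_i:Y_j), & a_i&=MI(X_i:\bY),\\
  b_j&=MI(\bX:Y_j), & c&=MI(\bX:\bY).
\end{align*}
A limit of positive multiples of (pairwise) profiles is called \emph{approachable}.  Profiles of independent systems
add, so the approachable profiles form a closed convex cone~$\Ical_{m,n}$, and the same holds for pairwise profiles.
Knowing this cone is the same as knowing all linear inequalities that profiles satisfy.  A \emph{type of information}
is an extreme ray of~$\Ical_{m,n}$.  Every profile is a sum of types, and no type can be split any further.  Our main
result is the following.

\begin{thm}
  \label{thm:main}
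  Let $m,n\ge2$.  A real vector $(p,a,b,c)$ is an approachable pairwise profile if and only if, for all $i$ and $j$,
  \begin{equation}
    \label{eq:frechet}
    \max\{0,\,a_i+b_j-c\}\le p_{ij}\le\min\{a_i,b_j\}.
  \end{equation}
\end{thm}

As explained in Section~\ref{sec:boxes}, these inequalities describe the no-signalling boxes known from the study of
Bell inequalities.  We prove the theorem in Section~\ref{sec:proof}.  In Section~\ref{sec:two} we deduce that two
targets and two sources have exactly 24 types of information.  We also show that, for two sources and enlargements of
the target that form a forest, the left monotonicity of $\TUI$ found in~\cite{RBOJ} is the only linear law of $\TSI$,
$\TUI$ and $\TCI$ beyond non-negativity and Shannon's inequalities.  Section~\ref{sec:more} treats full profiles of
more variables, where our results are partial.  We discuss the results in Section~\ref{sec:conclusions}.

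So simple an answer is not to be expected from what is known about entropies.  Four variables satisfy non-Shannon
inequalities~\cite{ZY}, even infinitely many independent ones~\cite{Matus}, and in general the validity of a linear
entropy inequality is undecidable~\cite{Undec}.  For four variables the difficulty lies in the violations of
Ingleton's inequality~\cite{Ingleton}.  The constructions closest to ours are due to Kaced and
Romashchenko~\cite{KR}, who found violations that are much larger than certain selected conditional mutual
informations.  Theorem~\ref{thm:main} requires violations that approach one half of $MI(\bX:\bY)$, the most that
Shannon's inequalities allow.

\section{Mutual information and no-signalling boxes}
\label{sec:boxes}

Logarithms are to base two.  For $T\subseteq T'$ and $A\subseteq A'$, the chain rule shows that
\begin{equation}
  \label{eq:mixed}
  f(T',A')-f(T',A)-f(T,A')+f(T,A)
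\end{equation}
equals $MI(X_{T'}:Y_{A'}|X_T,Y_A)$.  Let $\Ncal_{m,n}$ be the cone of functions $f$ that vanish if $T$ or $A$ is
empty and for which all differences~\eqref{eq:mixed} are non-negative.  Then $\Ical_{m,n}\subseteq\Ncal_{m,n}$.

In particular, each pair $(i,j)$ splits $c$ into four non-negative parts,
\begin{equation}
  \label{eq:table}
  \begin{pmatrix} p_{ij} & a_i-p_{ij}\\ b_j-p_{ij} & c-a_i-b_j+p_{ij}\end{pmatrix}.
\end{equation}
Their non-negativity is~\eqref{eq:frechet}.  If $c>0$, division by $c$ gives a probability table whose row sums do not
depend on $j$ and whose column sums do not depend on~$i$.  Such a family of tables is a \emph{no-signalling box} with
settings $i,j$ and two outcomes on each side~\cite{BLMPPR}.  Every such box has the form~\eqref{eq:table}.

A \emph{product type} is a function $g(T)h(A)$, where $g$ and $h$ are monotone, take values in $\{0,1\}$, vanish on
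the empty set and equal one on the full set.  On two variables there are four such functions, one for each term
of~\eqref{eq:dec}.  Product types give the deterministic boxes.  The picture of information as a collection of pieces
therefore corresponds to a local hidden variable model.

We need two known tools.  The first is secret sharing~\cite{BL}.

\begin{lemma}
  \label{lem:share}
  Let $(W_T)_{T\subseteq[m]}$ be random variables such that $W_\emptyset$ is constant and $W_T$ is a function of
  $W_{T'}$ for $T\subseteq T'$.  Then there are $X_1,\dots,X_m$ such that each $X_T$ is a relabeling of a pair
  $(W_T,N_T)$, where $N_T$ is independent of the tuple of all previously given variables.
\end{lemma}
\begin{IEEEproof}
  For each non-empty $S\subseteq[m]$, identify the state space of $W_S$ with a cyclic group.  Using fresh randomness,
  write $W_S$ uniformly at random as a sum of $|S|$ shares, and put one share into each $X_i$ with $i\in S$.  Any
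  $|S|-1$ of these shares are uniform and independent of the given variables and of the shares of other sets.  Hence
  $X_T$ amounts to the $W_S$ with $S\subseteq T$ together with independent noise.
\end{IEEEproof}

The noise does not affect mutual information with the other side.  For example, applying the lemma on both sides to a
single fair bit shows that every product type is a profile.

The second tool is the half-integrality of two-outcome boxes~\cite{JM,BP}.  Call a solution of~\eqref{eq:frechet}
\emph{basic} if $c=2$ and all entries are integers.

\begin{lemma}
  \label{lem:round}
  Every solution of~\eqref{eq:frechet} with $c=2$ is a convex combination of basic solutions.
\end{lemma}
\begin{IEEEproof}
  By~\eqref{eq:table}, all $a_i$ and $b_j$ lie in $[0,2]$.  Let $\theta$ be uniform on $(0,1)$.  Put $\rho(t)=0$ if
  $t<\theta$, $\rho(t)=2$ if $t>2-\theta$, and $\rho(t)=1$ otherwise.  Then $\rho$ is monotone, $\rho(2-t)=2-\rho(t)$,
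  and $\mathbb{E}\rho(t)=t$ on $[0,2]$.  The two bounds in~\eqref{eq:frechet} are $a_i-\min\{a_i,2-b_j\}$ and
  $\min\{a_i,b_j\}$.  Since $\rho$ commutes with minima, both are preserved in expectation if $a_i,b_j$ are replaced
  by $\rho(a_i),\rho(b_j)$.  Each $p_{ij}$ is a weighted mean of its two bounds.  Replace it by the new lower or upper
  bound, with these weights as probabilities and independently of~$\theta$.  This gives a random basic solution with
  expectation $(p,a,b,c)$.
\end{IEEEproof}

\section{The proof of Theorem~\ref{thm:main}}
\label{sec:proof}

The construction has two steps.  We first produce the desired box as a logarithmic correction to a much larger amount
of information that is the same for all pairs $T,A$.  We then remove the large part.  The first step is modeled on the
distributions used for set disjointness in communication complexity~\cite{Razborov}.

\begin{lemma}
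  \label{lem:hidden}
  Let $m,n\ge2$ and $p\in\{0,1\}^{m\times n}$.  For every sufficiently large $N$ there are a system and a number
  $r_N\ge0$ such that $MI(X_T:Y_A)\ge r_N$ for all non-empty $T,A$, and
  \begin{align*}
    MI(X_i:Y_j)&=r_N+p_{ij}\log N+O(1),\\
    MI(X_i:\bY)&=r_N+\log N+O(1),\\
    MI(\bX:Y_j)&=r_N+\log N+O(1),\\
    MI(\bX:\bY)&=r_N+2\log N.
  \end{align*}
\end{lemma}
\begin{IEEEproof}
  Let $\Gamma$ consist of the pairs $(i,j)$ with $p_{ij}=1$, the pairs $(i,0)$ for $i\in[m]$ and the pairs $(0,j)$ for
  $j\in[n]$.  Let $(\xi_k,\eta_k)$, $k\in[N]$, be independent and uniform on~$\Gamma$, and let $K$ be uniform on $[N]$
  and independent of them.  Put
  \begin{equation*}
    U=(K,(\xi_k)_{k\ne K}),\qquad V=(K,(\eta_k)_{k\ne K}).
  \end{equation*}
  Let $U_i$ be the word $\xi_1\dots\xi_N$ with the letter at position $K$ overwritten by~$i$.  Let $V_j$ be the word
  $\eta_1\dots\eta_N$ with the letter at position $K$ overwritten by~$j$.  These words are functions of $U$ and $V$,
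  respectively, and the position $K$ is not marked in them.

  We have $MI(U:V)=r_N+2\log N$, where
  \begin{equation*}
    r_N=(N-1)\,MI(\xi_1:\eta_1)-\log N.
  \end{equation*}
  Both $\xi_1$ and $\eta_1$ can be zero, but not simultaneously.  So they are dependent, and $r_N\ge0$ for large~$N$.

  Let $U'$ be one of $U,U_1,\dots,U_m$, and let $V'$ be one of $V,V_1,\dots,V_n$.  The variables $(U',K)$, $(V',K)$
  and $(U',V',K)$ are relabelings of $U$, $V$ and $(U,V)$.  Therefore,
  \begin{multline}
    \label{eq:hidden}
    MI(U':V')=r_N+2\log N-H(K|U')\\-H(K|V')+H(K|U',V').
  \end{multline}
  In particular, $MI(U':V')\ge r_N$.

  It remains to compute the conditional entropies.  They vanish if the condition contains $U$ or~$V$.  Let $\pi$ be
  the distribution of~$\xi_1$.  The probability that $K=k$ and $U_i=u$ equals $\prod_l\pi(u_l)/(N\pi(i))$ if $u_k=i$,
  and it is zero otherwise.  Given $U_i$, the position $K$ is thus uniform on the occurrences of the letter~$i$.
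  Their number is $1+B$, where $B$ is binomial with parameters $N-1$ and $\pi(i)\ge1/|\Gamma|$.  Since
  \begin{equation*}
    \mathbb{E}\frac{1}{1+B}=\frac{1-(1-\pi(i))^N}{N\pi(i)}\le\frac{|\Gamma|}{N},
  \end{equation*}
  Jensen's inequality gives
  \begin{equation*}
    \log N-\log|\Gamma|\le H(K|U_i)\le\log N.
  \end{equation*}
  The same bounds hold for $H(K|V_j)$.  If $p_{ij}=1$, they also hold for $H(K|U_i,V_j)$, by the same argument for the
  letter $(i,j)$ in a word over~$\Gamma$.  If $p_{ij}=0$, then $K$ is the only position at which $(U_i,V_j)$ shows the
  pair $(i,j)$, and so $H(K|U_i,V_j)=0$.

  By~\eqref{eq:hidden}, the variables $U_i,V_j,U,V$ have the stated mutual informations.  Finally, apply
  Lemma~\ref{lem:share} with $W_{\{i\}}=U_i$ and $W_T=U$ for $|T|\ge2$, and do the same for the sources.
\end{IEEEproof}

The second step hides the targets in a long list of decoys.  It rests on Shannon's random coding argument.  Other
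operations that produce new limits of entropy vectors are studied in~\cite{MC}.

\begin{lemma}
  \label{lem:subtract}
  Let $f$ be a profile, and let $0\le r\le f(T,A)$ for all non-empty $T,A$.  Then the function obtained by subtracting
  $r$ from all these entries is approachable.
\end{lemma}
\begin{IEEEproof}
  The case $r=0$ is trivial.  Since $\Ical_{m,n}$ is closed, we may assume $0<r<f(T,A)$ for all non-empty $T,A$.  Let
  $R=\lceil2^{\ell r}\rceil$, and let $\bX^{(1)},\dots,\bX^{(R)}$ be independent, each consisting of $\ell$
  independent copies of~$\bX$.  Choose $J$ uniformly in $[R]$ and independently of this list.  Obtain $\bY'$ by
  sending $\bX^{(J)}$ through the memoryless channel from $\bX$ to~$\bY$.  The new targets are
  $X_i'=(X_i^{(1)},\dots,X_i^{(R)})$.  They do not contain~$J$.

  Fix non-empty $T,A$.  The index $J$ is independent of $Y'_A$, and hence $MI((X'_T,J):Y'_A)=\ell f(T,A)$.  It is also
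  independent of $X'_T$, so the chain rule gives
  \begin{equation*}
    MI(X'_T:Y'_A)=\ell f(T,A)-\log R+H(J|X'_T,Y'_A).
  \end{equation*}
  Now $X'_T$ is a random codebook for the channel from $X_T$ to $Y_A$, with letters drawn independently from the
  distribution of~$X_T$, and $Y'_A$ is the output for the message~$J$.  The rate tends to $r<MI(X_T:Y_A)$.  By the
  random coding theorem~\cite{CT}, $J$ can be decoded from the codebook and the output with an error probability that
  tends to zero.  Fano's inequality yields $H(J|X'_T,Y'_A)=o(\ell)$.  Thus $MI(X'_T:Y'_A)/\ell\to f(T,A)-r$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
  Necessity was shown in Section~\ref{sec:boxes}.  For a $0/1$ matrix $p$, write $(p,1,1,2)$ for the basic solution
  with all $a_i=b_j=1$.  Take the system of Lemma~\ref{lem:hidden}, subtract $r_N$ by Lemma~\ref{lem:subtract}, divide
  by $\log N$ and let $N\to\infty$.  This shows that $(p,1,1,2)$ is approachable.

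  Now let $(p,a,b,2)$ be any basic solution.  Choose a $0/1$ matrix $p'$ that agrees with $p$ wherever $a_i=b_j=1$,
  and take systems that approach $(p',1,1,2)$.  Let $W_{\{i\}}$ be a constant, $X_i$ or $\bX$ according as $a_i$ is
  $0$, $1$ or~$2$, and let $W_T=\bX$ for $|T|\ge2$.  Apply Lemma~\ref{lem:share}, and treat the sources in the same
  way.  In the limit the new systems have the right values of $a$, $b$ and $c$, and of $p_{ij}$ wherever $a_i=b_j=1$.
  For every other pair $(i,j)$ the two bounds in~\eqref{eq:frechet} coincide, so $p_{ij}$ is right as well.

  Lemma~\ref{lem:round} and scaling give all solutions with $c>0$.  The only remaining solution is zero.
\end{IEEEproof}

\section{Two sources}
\label{sec:two}

In this section the sources are $Y=Y_1$ and $Z=Y_2$.  The \emph{row} of a target $X$ is the triple
$(MI(X:Y),MI(X:Z),MI(X:(Y,Z)))$.  If the row is $(1,1,1)$, $(1,0,1)$, $(0,1,1)$ or $(0,0,1)$, then
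non-negativity in~\eqref{eq:dec} forces all of the information to be shared, unique to~$Y$, unique to~$Z$ or
complementary, respectively.  The same is true in the limit.

\subsection{The types of information for two targets}

For $m=n=2$ the pairwise profile is the whole profile.

\begin{thm}
  \label{thm:24}
  $\Ical_{2,2}=\Ncal_{2,2}$, and this cone has exactly 24 types:
  \begin{enumerate}
  \item the 16 product types,
  \item the four vectors $(p,1,1,2)$ where the $0/1$ matrix $p$ has a single one,
  \item the four vectors $(p,1,1,2)$ where the $0/1$ matrix $p$ has three ones.
  \end{enumerate}
  The types in 1) and 2) are profiles.  No positive multiple of a type in 3) is a profile.
\end{thm}
\begin{IEEEproof}
  The cone $\Ncal_{2,2}$ is given by~\eqref{eq:frechet}, so the equality is Theorem~\ref{thm:main}.  The vertices of
  the polytope of no-signalling boxes with two settings and two outcomes on each side are the 16 deterministic boxes
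  and the eight boxes of Popescu and Rohrlich~\cite{PR,BLMPPR}.  This is the stated list.

  Up to symmetry, the types in 2) are attained by independent fair bits $Y,Z$ with $X_1=Y$ and $X_2=Y\XOR Z$.

  Suppose that a profile is a positive multiple of the type in~3) with $p_{22}=0$.  Then
  $MI(\bX:Y|X_1)=MI(\bX:Y|X_2)=0$.  Let $W$ be the conditional distribution of $Y$ given~$\bX$.  It is a function of
  $X_1$ and also a function of~$X_2$.  Hence
  \begin{align*}
    MI(\bX:Y)&=MI(W:Y)\\
    &\le MI(W:Z)+MI(W:Y|Z)\\
    &\le MI(X_2:Z)+MI(X_1:Y|Z)=0,
  \end{align*}
  which contradicts $b_1>0$.
\end{IEEEproof}

In particular, every linear inequality among the nine mutual informations of two targets and two sources follows from
Shannon's inequalities.

The three targets $X_1$, $X_2$ and $\bX$ admit non-negative solutions of~\eqref{eq:dec} with all four terms left
monotone if and only if the profile is a non-negative combination of product types.  Indeed, a non-negative monotone
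function of $T$ is a non-negative combination of the indicators of its upper level sets.  By Fine's
theorem~\cite{Fine}, this happens if and only if the Clauser--Horne inequalities~\cite{CH}
\begin{equation*}
  -c\le p_{11}+p_{12}+p_{21}-p_{22}-a_1-b_1\le0
\end{equation*}
hold for all orderings of the targets and of the sources.  The $\XOR$ types violate the left inequality.  The right
inequality reads
\begin{multline*}
  MI(X_1:Y)\le MI(X_1:Y|X_2)\\+MI(X_1:Y|Z)+MI(X_2:Z),
\end{multline*}
which is Ingleton's inequality.  It holds for linear functions of a uniform vector over a finite field, and a type
in~3) violates it by~$c/2$.  It should not be confused with the entropic Bell inequality of Braunstein and
Caves~\cite{BC}, which has $H(X_1)$ and $H(Y)$ in place of $a_1$ and $b_1$ and holds for all joint distributions.

\subsection{$\TSI$, $\TUI$ and $\TCI$ under enlargement of the target}

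Let $d(X)\in\mathbb{R}^4$ be the vector $(\TSI,\TUI_Y,\TUI_Z,\TCI)$ of the target~$X$, and let $e_S,e_Y,e_Z,e_C$ be
the unit vectors.  The vector
\begin{equation*}
  \tau=e_Y+e_Z-e_S-e_C
\end{equation*}
converts one shared and one complementary bit into two unique bits, which leaves the row unchanged.  Let $\Ccal$ be
the cone generated by $\tau$ and the four unit vectors.  A vector $\delta$ lies in $\Ccal$ if and only if
\begin{equation}
  \label{eq:cone}
  t:=\min\{\delta_Y,\delta_Z\}\ge0\quad\text{and}\quad\delta-t\tau\ge0.
\end{equation}
We use that $\TUI$ is left monotone~\cite[Lemma~3]{RBOJ}, and that $d$ is non-negative and additive over independent
systems~\cite{BROJA}.

\begin{thm}
  \label{thm:forest}
  Let $G$ be a finite forest with arbitrarily directed edges.  Consider the systems of two sources and targets $X_v$,
  one for each vertex, in which $X_v$ is a function of $X_w$ for each edge $v\to w$.  A family $(d_v)$ of vectors in
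  $\mathbb{R}^4$ is a limit of positive multiples of families $(d(X_v))$ if and only if $d_v\ge0$ for all vertices and
  $d_w-d_v\in\Ccal$ for all edges $v\to w$.
\end{thm}
\begin{IEEEproof}
  \emph{Necessity.}  Let $\delta=d(X_w)-d(X_v)$.  Left monotonicity of $\TUI$ gives $\delta_Y,\delta_Z\ge0$.  The
  numbers $\delta_S+\delta_Y$ and $\delta_C+\delta_Y$ are the increments of $MI(X:Y)$ and $MI(X:Y|Z)$, so they are
  non-negative.  The same holds with $Y$ and $Z$ exchanged.  This proves~\eqref{eq:cone}.

  \emph{A system with seven targets.}  Let $\Ocal$ be the set of seven vectors with the partial order generated by
  \begin{gather*}
    0\prec e_Y,\,e_Z\prec e_Y+e_Z,\\
    0\prec e_S,\,e_C\prec e_S+e_C\prec e_Y+e_Z.
  \end{gather*}
  We construct systems with targets $X^\omega$, $\omega\in\Ocal$, and scales $\lambda\to\infty$ such that
  $d(X^\omega)/\lambda\to\omega$ and $X^\omega$ is a function of $X^{\omega'}$ for $\omega\prec\omega'$.

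  By Theorem~\ref{thm:main} there are sources $Y',Z'$ and targets $W_S,W_Y,W_Z,W_C$ whose rows, divided by~$\lambda$,
  tend to $(1,1,1)$, $(1,0,1)$, $(0,1,1)$ and $(0,0,1)$, while that of their tuple $W$ tends to $(1,1,2)$.  Taking
  independent copies, we may assume $\lambda\to\infty$.  Let $F$ be an independent fair bit.  Put $(Y,Z)=(Y',Z')$ and
  $(X^{e_Y},X^{e_Z})=(W_Y,W_Z)$ if $F=0$, and reverse both pairs if $F=1$.  Let $X^0$ be constant, and put
  \begin{align*}
    X^{e_S}&=W_S,& X^{e_S+e_C}&=W,\\
    X^{e_C}&=W_C,& X^{e_Y+e_Z}&=(W,F).
  \end{align*}
  Conditioning on $F$ changes a mutual information by at most one bit.  Hence the four targets indexed by unit vectors
  have the four limiting rows listed above, which forces their decompositions.  Both $W$ and $(W,F)$ have the limiting
  row $(1,1,2)$.  The pairs $(W,Y)$ and $(W,Z)$ have the same distribution, so the definition of $\TUI$ admits a $Q$
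  with $Y=Z$.  Both unique informations about $W$ therefore vanish, and $d(W)/\lambda\to e_S+e_C$.  On the other hand,
  $X^{e_Y}$ and $X^{e_Z}$ are functions of $(W,F)$.  By left monotonicity, both unique informations about $(W,F)$ are
  at least $\lambda-o(\lambda)$.  Hence $d((W,F))/\lambda\to e_Y+e_Z$.

  \emph{Sufficiency.}  The stated conditions define a rational polyhedral cone, so we may assume that all $d_v$ are
  integer vectors.  To an integer vector $d\ge0$ we assign a multiset $M(d)$ of elements of $\Ocal$ with sum~$d$.  It
  contains $\min\{d_Y,d_Z\}$ copies of $e_Y+e_Z$, $\min\{d_S,d_C\}$ copies of $e_S+e_C$, and unit vectors for the
  rest.  We pad all multisets with zeros to a common size~$q$.

  For an edge $v\to w$, we claim that $M(d_v)$ arises from $M(d_w)$ by moving elements down in~$\Ocal$.  Let $t$ be as
  in~\eqref{eq:cone} for $\delta=d_w-d_v$.  As $d_v\ge0$, there are at least $t$ copies of $e_Y+e_Z$ in $M(d_w)$.
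  Lowering $t$ of them to $e_S+e_C$ gives $M(d_w-t\tau)$, and $d_w-t\tau\ge d_v$.  It remains to see that a positive
  coordinate of a vector $d$, say $d_S$, can be reduced by one.  If $d_S>d_C$, lower a copy of $e_S$ to~$0$.
  Otherwise lower a copy of $e_S+e_C$ to~$e_C$.  In both cases the result is $M(d-e_S)$.  The other coordinates are
  treated in the same way, and the claim follows.

  Each edge thus carries a bijection between the multisets at its ends.  Number the elements at one vertex of each
  component of~$G$, and transport the numbering along the edges.  No conflict arises, because $G$ is a forest.  We
  obtain $\omega_1(v),\dots,\omega_q(v)\in\Ocal$ with sum $d_v$ and with $\omega_k(v)\preceq\omega_k(w)$ for each edge
  $v\to w$.  Take $q$ independent copies of the system with seven targets, and let $X_v$ consist of the target
  $X^{\omega_k(v)}$ of the $k$th copy, for $k=1,\dots,q$.  By additivity, $d(X_v)/\lambda\to d_v$.
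\end{IEEEproof}

The path $X\to(X,X')\leftarrow X'$ covers the enlargement of the target considered in~\cite{RBOJ}.  By
Lemma~\ref{lem:share} and additivity, the middle target may be taken to be exactly the pair of the other two.

\subsection{Other decompositions}

One might hope that a different measure is at least approximately left monotone in all its terms.  The eight types
that are not products determine how much is possible.

\begin{thm}
  \label{thm:tradeoff}
  Let $\alpha,\beta,\gamma\ge0$.  There is a non-negative decomposition~\eqref{eq:dec}, defined for all finite
  $X,Y,Z$, such that
  \begin{align*}
    SI(X)&\ge\alpha\,SI(X'), & UI_Y(X)&\ge\beta\,UI_Y(X'),\\
    CI(X)&\ge\gamma\,CI(X'), & UI_Z(X)&\ge\beta\,UI_Z(X')
  \end{align*}
  whenever $X'$ is a function of $X$, if and only if $\max\{\alpha,\gamma\}+\beta\le1$.
\end{thm}
\begin{IEEEproof}
  Approach the type in Theorem~\ref{thm:24}, part~3), with $p_{22}=0$.  After scaling, $SI(X_1)$, $UI_Y(X_2)$ and
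  $SI(\bX)+UI_Y(\bX)=MI(\bX:Y)$ all tend to one.  Hence $\alpha+\beta\le1$.  In the $\XOR$ system, $UI_Y(X_1)$,
  $CI(X_2)$ and $UI_Y(\bX)+CI(\bX)=MI(\bX:Y|Z)$ all equal one.  Hence $\gamma+\beta\le1$.

  Conversely, the minimum mutual information decomposition~\cite{Barrett} has
  \begin{align*}
    SI^*&=\min\{MI(X:Y),MI(X:Z)\},\\
    CI^*&=\min\{MI(X:Y|Z),MI(X:Z|Y)\}.
  \end{align*}
  Both are left monotone, and both are the largest values that~\eqref{eq:dec} allows.  Average this decomposition and
  the one of~\cite{BROJA} with weights $1-\beta$ and~$\beta$.  The result satisfies $(1-\beta)SI^*\le SI\le SI^*$,
  $(1-\beta)CI^*\le CI\le CI^*$ and $\beta\,\TUI\le UI\le\TUI$.  The left monotonicity of $SI^*$, $CI^*$ and $\TUI$
  gives the required inequalities.
\end{IEEEproof}

\section{More variables}
\label{sec:more}

For full profiles, Theorem~\ref{thm:main} provides a large supply of types.

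\begin{thm}
  \label{thm:many}
  Let $m,n\ge2$, $\mu=\binom{m}{\lfloor m/2\rfloor}$ and $\nu=\binom{n}{\lfloor n/2\rfloor}$.  Then $\Ical_{m,n}$ has
  at least $2^{\mu\nu}-2^{\mu+\nu-1}$ types that are not products.
\end{thm}
\begin{IEEEproof}
  Index the rows and columns of a $0/1$ matrix $p$ by the middle layers $|T|=\lfloor m/2\rfloor$ and
  $|A|=\lfloor n/2\rfloor$.  Take systems with $\mu$ targets and $\nu$ sources that approach $(p,1,1,2)$.  Apply
  Lemma~\ref{lem:share} on both sides, with constants below the middle layer, the given variables on it, and their
  tuple above it.  In the limit we obtain some $f\in\Ical_{m,n}$.  Different matrices give different rays.  None of
  them is a product type, because $f$ takes both values $1$ and~$2$.

  Assume that some $2\times2$ submatrix of $p$ has an odd number of ones.  This excludes only the $2^{\mu+\nu-1}$
  matrices of the form $p_{TA}=x_T\XOR y_A$.  Let $f=f'+f''$ with $f',f''\in\Ncal_{m,n}$.  Each
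  difference~\eqref{eq:mixed} that vanishes for $f$ vanishes for~$f'$.  Thus, in each argument, $f'$ is zero below the
  middle layer and constant above it, and so $f'$ is described by a vector $(p',a',b',c')$.  Moreover, $p_{TA}=1$
  implies $p'_{TA}=a'_T=b'_A$, and $p_{TA}=0$ implies $p'_{TA}=0$ and $a'_T+b'_A=c'$.  Hence
  $a'_T-c'/2=\pm(b'_A-c'/2)$, where the sign is positive if and only if $p_{TA}=1$.  Around the odd submatrix the
  signs multiply to~$-1$.  It follows that $a'_T=b'_A=c'/2$ there, and then everywhere.  So $f'$ is a multiple of~$f$.
\end{IEEEproof}

However, the no-signalling constraints are no longer the only ones.  The reason is a non-Shannon inequality of
Csirmaz~\cite[Corollary~12]{Csirmaz}, which turns out to involve only the profile.  We use it in the slightly weaker
form
\begin{multline}
  \label{eq:csirmaz}
  MI(X_1:Z)\le MI(X_2:Z)+MI(X_1:Y|X_3)\\+MI(X_3:Y|X_2)+2MI((X_1,X_2):Z|Y).
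\end{multline}
To verify it, note that no term contains both $X_3$ and~$Z$.  We may therefore assume that they are independent given
$(X_1,X_2,Y)$, so that the last term equals $2MI(\bX:Z|Y)$.  Now combine
\begin{multline*}
  MI(X_1:Z)\le MI(X_2:Z)\\+MI(X_1:Z|X_3)+MI(X_3:Z|X_2)
\end{multline*}
with $MI(X_i:Z|X_k)\le MI(X_i:Y|X_k)+MI(\bX:Z|Y)$.

\begin{thm}
  \label{thm:threshold}
  $\Ical_{m,n}=\Ncal_{m,n}$ if and only if $m=1$, $n=1$ or $m=n=2$.
\end{thm}
\begin{IEEEproof}
  If $m=1$ or $n=1$, an element of $\Ncal_{m,n}$ is a monotone set function, and hence a non-negative combination of
  product types.  The case $m=n=2$ is Theorem~\ref{thm:24}.

  For $m=3$ and $n=2$, put $d_1=e_S$, $d_2=e_Y$, $d_{12}=e_S+e_Y$,
  \begin{equation*}
    d_3=d_{13}=d_{23}=e_Y+e_Z,\qquad d_{123}=2e_Y+e_Z.
  \end{equation*}
  Adding an element to $T$ changes $d_T$ by zero, by a unit vector or by $\tau+e_C$.  The rows that~\eqref{eq:dec}
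  assigns to these vectors therefore form an element of~$\Ncal_{3,2}$.  For this element the left-hand side
  of~\eqref{eq:csirmaz} is one and the right-hand side is zero.  The remaining cases follow by adding variables on
  which the function does not depend and by exchanging targets and sources.
\end{IEEEproof}

The same example shows that Theorem~\ref{thm:forest} does not extend to the lattice of all subsets of three targets.

\section{Conclusions}
\label{sec:conclusions}

Once the target is allowed to vary, there are further types of information.  For two targets and two sources there are
exactly eight besides the products, and they are the Popescu--Rohrlich boxes.  Four of them are the $\XOR$ triple on
which the impossibility theorems in~\cite{RBOJ,FL,MMWG} rest.  The other four cannot be found among linear examples.
In each of them, a source has one bit of information in total, and this bit is entirely shared as information about
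one target and entirely unique as information about the other.

These types also show that the failure of left monotonicity observed in~\cite{RBOJ} is not a defect of $\TSI$ and
$\TCI$ in particular.  By Theorem~\ref{thm:tradeoff}, no non-negative bivariate decomposition with left monotone
unique information preserves a fixed positive fraction of its shared or of its complementary information.
Theorem~\ref{thm:forest} says what holds for $\TSI$, $\TUI$ and $\TCI$ instead.  Enlarging the target adds information
of the four kinds and converts equal amounts of shared and complementary information into unique information.  Along a
forest there is no other linear restriction.

We have not determined $\Ical_{m,n}$ in general.  Already for three targets and two sources we do not know whether the
number of types is finite.  Another question arises if each target and each source is replaced by a chain of nested
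variables.  The chain rule then produces no-signalling boxes with more than two outcomes, and we do not know whether
all of them are approachable.  Our construction does not settle this, because Lemma~\ref{lem:subtract} only removes
information that is present in every entry of the profile.

\end{document}
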